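# Strong uniform convergence of kernel product density estimators for absolutely regular point processes: a sharp remainder term and a law of the logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the kernel estimator of the second-order product density of a stationary absolutely regular point process in $\mathbb R^d$, based on the window $[0,n]^d$. The kernel is Lipschitz with compact support, the product densities obey the local conditions of Heinrich and Liebscher (1997), and the bandwidth exceeds a critical size by a power of $n$. Under polynomial mixing we reduce the remainder in their uniform almost sure rate by a power of $n$. In their range of moment and mixing exponents, and on compact sets of positive volume, the new remainder is either negligible or optimal up to an arbitrarily small power of $\ln n$. With one further term, the bound holds under four moments and any polynomial mixing rate. When the remainders are negligible and the bandwidth is regularly varying with negative index, we prove a law of the logarithm on compact sets that are the closure of their interior.

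*Keywords:* product density; pair correlation function; absolute regularity; uniform strong convergence; law of the logarithm; Poisson cluster process

*AMS subject classifications:* Primary 60G55; Secondary 62G20, 60F15

## 1. INTRODUCTION

The second-order product density describes how often two points of a random pattern are separated by a given vector, their *lag*. It is usually estimated by smoothing the lags seen in one large window. This paper determines how the uniform error depends on the bandwidth, on the moments of the process and on its mixing rate.

Let $\Psi$ be a simple, strictly stationary point process in $\mathbb R^d$ with intensity $0<\lambda<\infty$. The product density $\varrho^{(j)}$ is normalized so that the $j$th factorial moment measure has density $\lambda\varrho^{(j)}(x_2-x_1,\dots,x_j-x_1)$. We write $\nu_d$ for Lebesgue measure, $\|\cdot\|$ and $|\cdot|$ for the Euclidean and maximum norms, $B(x,r)$ for a closed Euclidean ball, and $|D|$ for the cardinality of a finite set.

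Let $\mathcal F_\Psi(E)$ be the $\sigma$-field generated by $\Psi$ on $E$, and put $E_s=[-s,s]^d$. The coefficient $\beta(\cdot,\cdot)$ of two $\sigma$-fields is the total variation distance between their joint law and the product of the marginals.

**Condition $\beta$.** For a non-increasing function $\beta_\Psi$ tending to zero,
$$\beta\big(\mathcal F_\Psi(E_s),\mathcal F_\Psi(E_{s+t}^c)\big)\le \max\{1,s/t\}^{d-1}\beta_\Psi(t),\qquad s,t\ge1 .$$

This is the mixing condition of Heinrich and Liebscher [8], in the form delivered by the estimate for cluster processes in their Section 1. They proved pointwise and uniform almost sure rates consisting of a Gaussian term, a bias term, and a remainder that depends on the moments and the mixing rate. The remainder is costly. In the plane, with a second-order kernel and polynomial mixing, their uniform bound reaches the classical rate $(\ln n/n^2)^{1/3}$ only if $\Psi$ has more than fifteen moments.

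Heinrich and Klein [7] later proved central limit theorems for Brillinger-mixing processes, and Mastrilli [10] gave a minimax lower bound for the pair correlation function. Shiotani, Hayashi and Koike [11] estimate the peak of a cross-pair correlation function on the line, assuming all moments and super-polynomial mixing. Florakis et al. [4] adapt the method of [8] to a boundary-corrected pair correlation estimator. To our knowledge, Theorem 2.3 of [8] has remained the best uniform almost sure bound under its hypotheses. For densities of independent observations, by contrast, even the limiting constant is known; see Stute [13], Giné and Guillou [6] and Mason [9].

We find the correct remainder and, when it is negligible, the limiting constant. In [8] the number of pairs in a unit cell with nearly the same lag is bounded by the square of a point count. Our main new tool, Lemma 4.2, shows that the assumed bounds on $\varrho^{(3)}$ and $\varrho^{(4)}$ force this number to be much smaller. We keep the blocking scheme of [8].

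Section 2 states the results for product densities, and Section 3 treats the pair correlation function. Section 4 develops the required inequalities, and Sections 5 and 6 contain the remaining proofs. The letter $c$ denotes positive constants that may change from line to line.

## 2. RESULTS

Let $W_n=[0,n]^d$, let $b_n>0$ be the bandwidth, and put $h_n=b_n^d$. The estimator of $\lambda\varrho^{(2)}$ is
$$\hat\varrho_n(x)=\frac1{n^dh_n}\sum_{x_1\ne x_2\in\Psi}1_{W_n}(x_1)\,k\Big(\frac{x_2-x_1-x}{b_n}\Big).$$
For a non-empty compact set $K$, put $K_\varepsilon=K+B(o,\varepsilon)$ and
$$\Delta_n=\sup_{x\in K}|\hat\varrho_n(x)-\lambda\varrho^{(2)}(x)|,\qquad \Delta_n^\circ=\sup_{x\in K}|\hat\varrho_n(x)-\mathbb E\hat\varrho_n(x)|.$$
The following conditions come from [8].

**Condition $\mathcal K(d,p)$.** The kernel $k$ is bounded, vanishes outside $B(o,R)$ and has integral one. Its moments of orders $1,\dots,p-1$ vanish.

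**Condition $\mathcal L$.** The kernel is Lipschitz continuous.

**Condition $\mathcal M(2\gamma)$.** $\mathbb E\Psi([0,1]^d)^{2\gamma}<\infty$, where $\gamma\ge2$, and $\varrho^{(2)},\varrho^{(3)},\varrho^{(4)}$ exist.

**Condition $\mathcal P(K)$.** The function $\varrho^{(2)}$ is continuous at every point of $K$ and, for some $\varepsilon>0$,
$$\sup_{u,v\in K_\varepsilon\cup(-K_\varepsilon)}\varrho^{(3)}(u,v)<\infty,\qquad \sup_{u,v\in K_\varepsilon,\ y\in\mathbb R^d}\varrho^{(4)}(u,y,v+y)<\infty .$$

By decreasing $\varepsilon$ we may assume that $\varrho^{(2)}$ is bounded on $K_\varepsilon$. The mixing rate enters through an effective sample size $M_n$.

- *Case (i):* $\beta_\Psi(t)=O(t^{-q})$ with $q>0$. Put $\kappa_0=d/(d+q)$ and $M_n=n^{dq/(d+q)}\ln^{-\kappa}n$.
- *Case (ii):* $\beta_\Psi(t)=O(\exp\{-c_0t^\alpha\})$ with $c_0,\alpha>0$. Put $\kappa_0=d/\alpha$ and $M_n=n^d\ln^{-\kappa}n$.
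- *Case (iii):* $\beta_\Psi(t_0)=0$ for some $t_0$. Put $\kappa=0$ and $M_n=n^d$.

In Cases (i) and (ii), $\kappa$ is any number greater than $\kappa_0$, unless stated otherwise. Fix also $\chi$ with $\chi=0$ or $0<\chi<(\gamma-2)/(4\gamma)$, and define
$$a_n=\Big(\frac{\ln n}{n^dh_n}\Big)^{1/2},\qquad r_n=\min\Big\{\frac{M_n^{1/(2\gamma)}}{M_nh_n},\ \frac{\ln\ln n}{(M_nh_n)^{1/2}}\Big\},\qquad s_n=\frac{M_n^{-\chi}\ln\ln n}{(M_nh_n)^{1/2}} .$$
Our bandwidth condition is
$$b_n\to0,\qquad M_nh_n\ge n^{\varepsilon_0}\ \text{ for some }\varepsilon_0>0\text{ and all large }n.\tag{2.1}$$

By the *standard range* we mean the range treated in [8]. It consists of Case (i) with $\gamma>2$ and $q>2d\gamma/(\gamma-2)$, Case (ii) with $\gamma>2$, and Case (iii) with $\gamma\ge2$.

**Theorem 2.1.** *Assume Conditions $\beta$, $\mathcal M(2\gamma)$, $\mathcal K(d,1)$, $\mathcal L$ and $\mathcal P(K)$, one of Cases (i)–(iii), and (2.1).*

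*(a) If $b_n\le n^{-\varepsilon_1}$ for some $\varepsilon_1>0$ and all large $n$, then $\Delta_n^\circ=O(a_n+r_n+s_n)$ a.s.*

*(b) If $\mathcal K(d,p)$ holds and $\varrho^{(2)}$ has bounded partial derivatives of order $p$ on $K_\varepsilon$, then*
$$\Delta_n=O(a_n+r_n+s_n+b_n^p)\quad\text{a.s.}$$

*(c) In the standard range $\chi$ can be chosen so that $s_n=o(a_n)$. In Case (iii) also $r_n=o(a_n)$.*

**Remark 1.** Apart from logarithms, the remainder in Case (i) of [8, Theorem 2.3] is
$$R_n=\big(n^{-\hat\theta}h_n^{-1-\gamma}\big)^{1/(d+\gamma)},\qquad \hat\theta=\frac{q(\gamma d-d-1)-\gamma d}{d+q}.$$
Suppose that $b_n\to0$ and $R_n\le1$. Then (2.1) holds, because $\hat\theta/(1+\gamma)<dq/(d+q)$. Since $\hat\theta<(\gamma-\frac12)dq/(d+q)$, we also have $r_n^\gamma\le n^{-c}R_n^{d+\gamma}\le n^{-c}R_n^\gamma$ for large $n$. Thus the remainder is reduced by a power of $n$ whenever the earlier bound is informative.

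The next theorem identifies the constant in the Gaussian term.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, let $K$ be the closure of its interior, let $b_n$ be regularly varying with negative index, and let $r_n+s_n=o(a_n)$. Then*
$$\lim_{n\to\infty}\Big(\frac{n^dh_n}{2\ln(1/h_n)}\Big)^{1/2}\Delta_n^\circ=\sigma:=\Big(\lambda\max_{x\in K}\varrho^{(2)}(x)\int k^2\Big)^{1/2}\quad\text{a.s.}$$

Neither the powers in $r_n$ nor the critical logarithmic exponent $\kappa_0$ can be improved.

**Theorem 2.3.** *Fix $\gamma\ge2$ and the parameters of Case (i) or (ii). Let $\nu_d(K)>0$, and let $k$ satisfy $\mathcal K(d,1)$ and $\mathcal L$. Define $M_n$ and $r_n$ with some $0\le\kappa<\kappa_0$, and suppose that $n^{-d}\le h_n\le M_n^{-1/3}$ for large $n$. Then there is a stationary Poisson cluster process, depending on these data, with the following properties.*

1. *It satisfies Condition $\beta$ with the prescribed rate, and Condition $\mathcal M(2\gamma)$.*
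2. *The densities $\varrho^{(2)},\varrho^{(3)},\varrho^{(4)}$ and each derivative of $\varrho^{(2)}$ are bounded.*
3. *Each of the sequences $\Delta_n/r_n$ and $\Delta_n^\circ/r_n$ is unbounded with positive probability.*

**Remark 2.** If $h_n>M_n^{-1/3}$, then $r_n/s_n\le M_n^{-1/4}h_n^{-1/2}\le M_n^{-1/12}$. So the upper restriction on $h_n$ excludes only bandwidths for which $r_n$ is negligible. Theorem 2.3 concerns the estimator $\hat\varrho_n$ and is not a minimax statement. We do not claim that $s_n$ is optimal outside the standard range.

**Corollary 2.1.** *Let $b_n=(\ln n/n^d)^{1/(2p+d)}$, and let $\Psi$ and $k$ be as in Theorem 2.1(b). Then*
$$\Delta_n=O\big((\ln n/n^d)^{p/(2p+d)}\big)\quad\text{a.s.}\tag{2.2}$$
*holds in Case (iii). It holds in Case (ii) if $\gamma>\max\{2,1+d/(2p)\}$ or $\alpha>d$. In the standard range of Case (i) it holds if*
$$\frac q{d+q}\Big(1-\frac1{2\gamma}\Big)\ge\frac{p+d}{2p+d},\tag{2.3}$$
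*and (2.3) is automatic there when $p\ge d$. In the same range, if (2.3) fails and $\nu_d(K)>0$, then (2.2) fails for some such process.*

In the planar example of the Introduction, any moment of order $2\gamma>4$ therefore suffices, under the mixing assumption $q>4\gamma/(\gamma-2)$ of [8].

**Corollary 2.2.** *Let $q>0$, $\gamma\ge2$, $\nu_d(K)>0$ and $b_n=n^{-\vartheta}$ with $0<\vartheta<1$. Let $k$ satisfy $\mathcal K(d,1)$ and $\mathcal L$. Then $\Delta_n\to0$ a.s. for every process satisfying $\mathcal M(2\gamma)$, $\mathcal P(K)$ and Condition $\beta$ with $\beta_\Psi(t)=O(t^{-q})$ if and only if $\vartheta<q/(d+q)$.*

## 3. KERNEL ESTIMATORS FOR THE PAIR CORRELATION FUNCTION

Suppose that $\Psi$ is also isotropic, so that $\varrho^{(2)}(x)=\lambda g(\|x\|)$. With a univariate kernel $k$ and $\omega_d=\nu_d(B(o,1))$, the function $\lambda^2g$ is estimated by
$$\hat g_n(r)=\frac1{d\omega_dr^{d-1}n^db_n}\sum_{x_1\neq x_2\in\Psi}1_{W_n}(x_1)\,k\Big(\frac{\|x_2-x_1\|-r}{b_n}\Big).$$
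In this section $a_n$, $s_n$ and (2.1) are understood with $h_n=b_n$.

**Theorem 3.1.** *Let $K=\{x:r'\le\|x\|\le r''\}$ with $0<r'<r''$. Assume Conditions $\beta$, $\mathcal M(2\gamma)$, $\mathcal K(1,p)$, $\mathcal L$ and $\mathcal P(K)$, one of Cases (i)–(iii), and (2.1). If $g^{(p-1)}$ is Lipschitz on a neighbourhood of $[r',r'']$, then a.s.*
$$\sup_{r'\le r\le r''}|\hat g_n(r)-\lambda^2g(r)|=O\Big(a_n+\min\Big\{\frac{M_n^{1/\gamma}}{M_nb_n},\frac{\ln\ln n}{(M_nb_n)^{1/2}}\Big\}+s_n+b_n^p\Big).$$

The choice $b_n=(\ln n/n^d)^{1/(2p+1)}$ gives the rate $(\ln n/n^d)^{p/(2p+1)}$ in Case (iii) with $\gamma=2$, and in Case (ii) with $\gamma>2+1/p$. For these cases [8, Theorem 3.2] requires $\gamma>3+2/d+2/p+1/(dp)$. We make no optimality claim for Theorem 3.1.

## 4. TAIL PROBABILITIES FOR SUMS OVER PAIRS OF POINTS

Assume Conditions $\beta$, $\mathcal M(2\gamma)$ and $\mathcal P(K)$, and one of Cases (i)–(iii). From now on $m$ runs through the large powers of 2. Put $N=m^d$ and $M=M_m$. Let $t=mM^{-1/d}$ in Cases (i) and (ii), let $t=\max\{1,t_0\}$ in Case (iii), and put $T=t^d$. The choice of $\kappa$ gives
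$$TM\asymp N,\qquad \sum_m M\beta_\Psi(t)<\infty .\tag{4.1}$$
In Case (i), for example, $Mt^{-q}=(\ln m)^{-\kappa/\kappa_0}$. Also, $M$ grows geometrically along the powers of 2, and $M_n\asymp M$ for $m/2\le n\le m$.

Fix an integer $l_0\ge1$ with $[0,1]^d+K_\varepsilon\subset E_{l_0}$. Put $\tau=\lceil t\rceil+2l_0$ and $I_n=\{0,\dots,n-1\}^d$. The *blocks* are the cubes $\tau y+I_\tau$, $y\in\mathbb Z^d$, that meet $I_m$. There are at most $cM$ of them.

The first result is essentially [8, Proposition 4.2].

**Proposition 4.1.** *Let $J_1,\dots,J_\nu$ be lattice cubes of side at most $A\tau$, at mutual maximum-norm distances greater than $\tau$. The joint law of the restrictions of $\Psi$ to the sets $J_i+E_{l_0}$ is within $c_A\nu\beta_\Psi(t)$ in total variation of the product of its marginals.*

*Proof.* Each set $J_i+E_{l_0}$ is a cube of half-side between $1$ and $c_At$, at distance greater than $t$ from the others. Use Condition $\beta$ to split off one factor at a time. ∎

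For $z\in\mathbb Z^d$, let $\Pi_z$ be the set of ordered pairs $e=(x_1,x_2)$ of distinct points of $\Psi$ with $x_1\in z+[0,1)^d$ and lag $u_e=x_2-x_1\in K_\varepsilon$. Let $Y_z(C)$ count those with $u_e\in C$. Write $e\sim e'$ if $e'$ equals $e$ or its reversal. For all $y,z$ and all Borel sets $\Gamma\subset K_\varepsilon^2$,
$$\mathbb E\,\#\{(e,e')\in\Pi_y\times\Pi_z:\ e\not\sim e',\ (u_e,u_{e'})\in\Gamma\}\le c\,\nu_{2d}(\Gamma).\tag{4.2}$$
Indeed, disjoint pairs are governed by the bound on $\varrho^{(4)}$, and their first points range over unit cells. Pairs with lags $u,v$ and one common point have density $\lambda\varrho^{(3)}(\pm u,\pm v)$, and the common point ranges over a set of volume at most one.

A *test* is a triple $(f,C,h)$ with $0<h\le1$, a Borel set $C\subset K_\varepsilon$ with $\nu_d(C)\le c_1h$, and a measurable $f$ with $|f|\le1_C$. Here $c_1$ is a fixed large constant. Multiples of $f$ are handled by homogeneity. Define
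$$X_z=\sum_{e\in\Pi_z}f(u_e),\qquad X_z'=X_z1\{Y_z(C)\le2\},\qquad X''_z=X_z-X'_z .$$
Let $S(D,f)$, $S'(D,f)$ and $S''(D,f)$ be the centred sums of these variables over $z\in D$. Put $\theta=1$ if $\chi=0$, and $\theta=1-4\chi\gamma/(\gamma-2)>0$ otherwise. Finally, set
$$w=w(h)=\min\big\{Th^2,\ h^{1+\theta}(1+TM^{-2\chi})\ln^{\kappa+1}m\big\}.\tag{4.3}$$

**Lemma 4.1.** *Let $(f,C,h)$ and $(\tilde f,\tilde C,h)$ be tests, and let $D$ lie in a lattice cube of side at most $A\tau$. Then $\operatorname{Var}S''(D,f)\le c_A|D|w$, and*
$$\Big|\operatorname{Cov}\big(S'(D,f),S'(D,\tilde f)\big)-\lambda|D|\int f\tilde f\varrho^{(2)}\Big|\le c_A|D|\big(w+\nu_d(C\cap(-\tilde C))\big).$$

*Proof.* For $Y=Y_z(C)$ we have $\mathbb EY\le ch$, and (4.2) gives
$$\mathbb EY^21\{Y\ge3\}\le3\,\mathbb EY(Y-2)^+\le ch^2 .$$
Hence $\mathbb E|X_z''|$ and $\mathbb E|X_z''|^2$ are $O(h^2)$. Since $|X'_z|\le2$, it follows that $\mathbb EX_y'\tilde X_z'=\mathbb EX_y\tilde X_z+O(h^2)$. Separating equal pairs, reversed pairs and the remaining pairs, we get
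$$\mathbb EX_y\tilde X_z=1\{y=z\}\,\lambda\int f\tilde f\varrho^{(2)}+O\big(\nu_d(C\cap(-\tilde C))+h^2\big).$$
Products of means are $O(h^2)$, and $h^2\le w$. This settles the terms with $|y-z|\le4l_0$.

If $|y-z|>4l_0$, no $e\in\Pi_y$ and $e'\in\Pi_z$ satisfy $e\sim e'$. By (4.2), the relevant covariances are then $O(h^2)$, so their sum over $z\in D$ is $O(Th^2)$. This is $O(w)$ except possibly in Case (i) with $\chi>0$.

In that case, note that all the variables are bounded by $\Psi(z+E_{l_0})^2\in L^\gamma$. Davydov's inequality [3] gives $|\operatorname{Cov}(Z,Z')|\le c\beta^{1-2/\gamma}\|Z\|_\gamma\|Z'\|_\gamma$, where $\beta$ is the coefficient between $Z$ and $Z'$. So the covariances are at most
$$c\min\{h^2,|y-z|^{-q(1-2/\gamma)}\}\le c\,h^{1+\theta}|y-z|^{-2q\chi}.$$
Their sum over $z\in D$ is at most $c_Ah^{1+\theta}(1+t^{d-2q\chi})\ln m$, and $t^{-q}\le M^{-1}$. ∎

Put $R_0=2R+1$ and $Y^*_z(b)=\sup_{x\in K}Y_z(B(x,R_0b))$. The next lemma bounds this quantity for all bandwidths at once.

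**Lemma 4.2.** *Let $\eta_0>0$, $\xi_z=\Psi(z+E_{l_0})$ and $1/\gamma'=1/4+1/(2\gamma)$. There are non-negative stationary fields $\zeta_z\in L^2$ and $\psi_z\in L^{\gamma'}$ such that, for all $b$ below a non-random threshold and with $h=b^d$,*
$$Y_z^*(b)\le c\big(h^{-\eta_0}+h^{1/2}\zeta_z\ln\ln(1/b)\big),\tag{4.4}$$
$$Y_z^*(b)\le c\big(\xi_z+h^{1/2}\psi_z\ln^{1/2}(1/b)\big).\tag{4.5}$$

*Proof.* Partition the space of lags into cubes of side $v$. Let $v^dV_z(v)$ be the number of $(e,e')\in\Pi_z^2$ with $e\not\sim e'$ and with lags in the same cube. By (4.2), $\mathbb EV_z(v)\le c$.

For $v\le b$, a ball $B(x,R_0b)$ meets $G\le c(b/v)^d$ cubes. Suppose it contains $Y$ lags, of which $y_1,\dots,y_G$ lie in the respective cubes. Then
$$v^dV_z(v)\ge\sum_iy_i(y_i-2)\ge Y^2/G-2Y,$$
so that
$$Y\le2G+(Gv^dV_z(v))^{1/2}\le c(b/v)^d+c\,(hV_z(v))^{1/2}.$$
Take $v_i=\exp\{-(1+\eta_0)^i\}$ and $\zeta_z^2=\sum_{i\ge1}i^{-2}V_z(v_i)$, which is integrable. If $v_i\le b<v_{i-1}$, then $b/v_i\le b^{-\eta_0}$, $i\le c\ln\ln(1/b)$ and $V_z(v_i)\le i^2\zeta_z^2$. This proves (4.4).

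For (4.5), monotonicity allows us to take $b=2^{-i}$. Let $F_z(b)$ count the quadruples of distinct points with
$$x_1\in z+[0,1)^d,\quad u=x_2-x_1\in K_\varepsilon,\quad u'=x_4-x_3\in K_\varepsilon,\quad |x_3-x_1|\le b,\quad|u-u'|\le2b .$$
The bound on $\varrho^{(4)}$ gives $\mathbb EF_z(b)\le ch^2$.

Now partition $\mathbb R^d$ into dyadic cubes of side $b$, and fix $x\in K$. Call $(Q,Q')$ *linked* if $Q\subset z+[0,1)^d$ and $Q'-Q$ meets $B(x,R_0b)$. In that case $Q'-Q\subset K_\varepsilon$ for small $b$, and both cubes lie in $z+E_{l_0}$. Each cube occurs in at most $c$ linked couples. Let $\mu$ be the maximum of $\min\{\Psi(Q),\Psi(Q')\}$ over linked couples. Then
$$Y_z(B(x,R_0b))\le\sum_{\text{linked}}\Psi(Q)\Psi(Q')\le\mu\sum_{\text{linked}}\big(\Psi(Q)+\Psi(Q')\big)\le c\mu\xi_z .$$
If $\mu\ge4$, a maximizing couple offers at least $(\mu-3)^4$ choices of distinct points $x_1,x_3\in Q$ and $x_2,x_4\in Q'$, even when $Q=Q'$. Hence $\mu\le3+F_z(b)^{1/4}$.

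The variable $\bar F_z=\sum_{i\ge1}i^{-2}2^{2di}F_z(2^{-i})$ is integrable, and $F_z(b)\le i^2h^2\bar F_z$. So (4.5) holds with $\psi_z=\xi_z\bar F_z^{1/4}$, which lies in $L^{\gamma'}$ by Hölder's inequality. ∎

**Lemma 4.3.** *Let $(\zeta_z)$ be a non-negative stationary field with $\mathbb E\zeta_o^{\gamma_0}<\infty$ for some $\gamma_0>1$. Almost surely, for all large $m$, every block $J$ satisfies $\sum_{z\in J}\zeta_z\le2|J|M^{1/\gamma_0}$.*

*Proof.* If a block violates the bound, its terms exceeding $M^{1/\gamma_0}$ sum to more than $|J|M^{1/\gamma_0}$. By Markov's inequality, the probability that some block does so is at most $cM^{1-1/\gamma_0}\mathbb E\zeta_o1\{\zeta_o^{\gamma_0}>M\}$. As $M$ grows geometrically, the sum over $m$ is at most $c\,\mathbb E\zeta_o^{\gamma_0}$. Apply the Borel–Cantelli lemma. ∎

**Proposition 4.2.** *Let $A,\delta>0$. For each $m$, consider a non-random family of at most $m^A$ tuples $(f,C,h,D,\ell)$, where $(f,C,h)$ is a test, $D\subset I_m$ and $\ell\ge1$. Almost surely, for all large $m$, every tuple satisfies*
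$$|S'(D,f)|\le c_A\big((|D|(h+w)\ln m)^{1/2}+T\ln m\big),\tag{4.6}$$
*and every tuple with $\sum_{z\in J}Y_z(C)\le|J|\ell$ for all blocks $J$ satisfies*
$$|S''(D,f)|\le c_{A,\delta}\big(T\ell+m^\delta(Nw)^{1/2}\big).\tag{4.7}$$
*The constants do not otherwise depend on the families.*

*Proof.* Divide the blocks $\tau y+I_\tau$ into $2^d$ classes according to the parities of the coordinates of $y$. It suffices to treat one class, imposing the proviso of (4.7) only on its blocks. Apply Proposition 4.1 to the single event that some tuple violates one of the bounds. The errors are summable in $m$ by (4.1). We may therefore assume that the blocks are independent, and need only show that each tuple fails with probability $O(m^{-A-1})$.

The variables $S'(D\cap J,f)$ are bounded by $cT$. By Lemma 4.1 their variances sum to at most $c|D|(h+w)$. Bernstein's inequality gives (4.6).

For (4.7) we use the truncation argument of Fuk and Nagaev [5]. The variances of $Z_J=S''(D\cap J,f)$ sum to at most $V=cNw$. Under the proviso, $|Z_J|\le y:=cT\ell+m^\delta V^{1/2}$ for all $J$. The variables $\min\{Z_J,y\}$ have non-positive means, and $v\mapsto(e^v-1-v)/v^2$ is increasing. With $u=2\delta y^{-1}\ln m$, we obtain
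$$\mathbb E\exp\Big\{u\sum_J\min\{Z_J,y\}\Big\}\le\exp\{Ve^{uy}/y^2\}\le e .$$
So the truncated sum exceeds $(A+1)y/(2\delta)$ with probability at most $e\,m^{-A-1}$. The same argument applies to $-Z_J$. ∎

## 5. PROOFS OF THE RESULTS OF SECTION 2

### 5.1. Proof of Theorem 2.1

Put $k_{x,n}(u)=k((u-x)/b_n)$. Let $K_n\subset K$ be an $n^{-2d-2}$-net whose size is polynomial in $n$. By (2.1), $b_n\ge h_n\ge n^{-d}$ for large $n$. Moving $x$ to its nearest net point therefore changes $k_{x,n}$ by at most $cn^{-d-2}1_{K_\varepsilon}$. The largest resulting change in $S(I_n,k_{x,n})$ has expectation $O(n^{-2})$, which is summable. Hence
$$n^dh_n\Delta^\circ_n=\max_{x\in K_n}|S(I_n,k_{x,n})|+o(1)\quad\text{a.s.}\tag{5.1}$$

Apply Lemma 4.2 with $\eta_0=\varepsilon_0/(2d)$, so that $h_n^{-\eta_0}\le(M_nh_n)^{1/2}$. Then apply Lemma 4.3 to $\xi$, $\zeta$ and $\psi$. Almost surely, for large $m$, all $m/2\le n\le m$ and all blocks $J$, we get $\sum_{z\in J}Y_z^*(b_n)\le|J|\ell_n$, where
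$$\ell_n=c\min\big\{(Mh_n)^{1/2}\ln\ln m,\ \ M^{1/(2\gamma)}+(Mh_n)^{1/2}M^{-(\gamma-2)/(4\gamma)}\ln^{1/2}m\big\}.$$
These numbers satisfy
$$\ell_n\ge m^{c},\qquad \frac{T\ell_n}{Nh_n}\asymp\frac{\ell_n}{Mh_n}\le c(r_n+s_n).\tag{5.2}$$
For $\chi=0$ the last bound follows from the first entry of the minimum. For $\chi>0$ it follows from $M^{-(\gamma-2)/(4\gamma)}\ln^{1/2}m\le M^{-\chi}$.

Apply Proposition 4.2 to the tuples $(k_{x,n},B(x,R_0b_n),h_n,I_n,\ell_n)$ with $x\in K_n$ and $m/2\le n\le m$. For every $\delta>0$ this gives
$$\Delta_n^\circ=O\Big(a_n+r_n+s_n+\frac{m^\delta w(h_n)^{1/2}}{N^{1/2}h_n}\Big)\quad\text{a.s.}\tag{5.3}$$

Take $\delta=\varepsilon_1\theta/3$. If $b_n\le n^{-\varepsilon_1}$, then (4.3) gives $m^{2\delta}w(h_n)\le h_n(1+TM^{-2\chi})$ for large $m$. The last term of (5.3) is then $O(a_n+s_n)$. This proves (a).

For (b), choose $\varepsilon_1>0$ so small that $n^{\varepsilon_1(p+1)}\le M_n^{1/2}$ eventually. Indices with $b_n\le n^{-\varepsilon_1}$ have just been treated. For the others, $w\le Th_n^2$ bounds the last term of (5.3) by $cm^\delta M^{-1/2}\le cb_n^p$. Finally,
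$$\mathbb E\hat\varrho_n(x)=\lambda\int k(y)\varrho^{(2)}(x+b_ny)\,dy,\tag{5.4}$$
and Taylor's formula shows that the bias is $O(b_n^p)$ uniformly on $K$.

For (c), note that $s_n^2/a_n^2=n^dM_n^{-1-2\chi}(\ln\ln n)^2/\ln n$. In Case (i), $n^d/M_n=M_n^{d/q+o(1)}$, and the standard range permits $\chi>d/(2q)$. In Case (ii) any admissible $\chi>0$ works. In Case (iii) take $\chi=0$, which gives $r_n\le s_n=o(a_n)$. ∎

### 5.2. Proof of Theorem 2.2

Put $h=h_m$ and $H=(Nh\ln m)^{1/2}$. For $m/2\le n\le m$, regular variation gives $h_n\asymp h$ and $\ln(1/h_n)\asymp\ln m$. The assumption $s_n=o(a_n)$ gives $TM^{-2\chi}=O(\ln m)$. By (4.3) and (5.2) there is therefore a $\delta>0$ such that, uniformly in these $n$ and for large $m$,
$$T\ell_n=o(H),\qquad T\le m^{-\delta}(Nh)^{1/2},\qquad w(h_n)\le m^{-3\delta}h.\tag{5.5}$$
Consider families of polynomial size whose tests have the form $(f,B(x,R_0b_n),h_n)$ with $x\in K$. Proposition 4.2 shows that, almost surely and uniformly over such a family,
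$$S''(D,f)=o(H),\qquad|S(D,f)|\le\big(c\,(|D|/N)^{1/2}+o(1)\big)H.\tag{5.6}$$

*Step 1: reduction to a coarse grid.* Fix a small negative power $\eta$ of 2. Call the multiples of $\eta m$ in $[m/2,m)$ *grid values*. For a grid value $n'$, let $K'_{n'}$ be a maximal $\eta b_{n'}$-separated subset of $K$. Let $D_{n'}$ be the union of those cubes $(\tau/\eta+\tau)y+I_{\tau/\eta}$, $y\in\mathbb Z^d$, that lie in $I_{n'}$. Put
$$G_{n'}=\max_{x\in K'_{n'}}|S'(D_{n'},k_{x,n'})|,\qquad u_{n'}=\big(2|D_{n'}|h_{n'}\ln(1/h_{n'})\big)^{1/2}.$$

For $m/2\le n<m$, let $n'$ be the largest grid value not exceeding $n$. For large $m$ we have $|b_n/b_{n'}-1|\le c\eta$ and $|I_n\setminus D_{n'}|\le c\eta N$. In this step $c$ does not depend on $\eta$.

Consider the couples $(x,x')\in K_n\times K'_{n'}$ with $\|x-x'\|\le\eta b_{n'}$. Every point of either net occurs in such a couple, and Condition $\mathcal L$ gives $|k_{x,n}-k_{x',n'}|\le c\eta1_{B(x',R_0b_{n'})}$. Moreover,
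$$S(I_n,k_{x,n})-S'(D_{n'},k_{x',n'})=S(I_n\setminus D_{n'},k_{x,n})+S(D_{n'},k_{x,n}-k_{x',n'})+S''(D_{n'},k_{x',n'}).$$
By (5.1) and (5.6), almost surely $|n^dh_n\Delta_n^\circ-G_{n'}|\le c\eta^{1/2}H$ for large $n$. Also $u_{n'}^2/(2n^dh_n\ln(1/h_n))=1+O(\eta)$. Since $\eta$ is arbitrary, it remains to prove, for fixed $\eta$, that $G_n/u_n\to\sigma$ a.s. along the grid values.

There are boundedly many grid values for each $m$. By Proposition 4.1 and (4.1), it suffices to bound the deviation probabilities by a negative power of $m$ when the cubes forming $D_n$ are independent. We work under this law, and constants may now depend on $\eta$.

*Step 2: upper bound.* Each cube contributes at most $cT$ in absolute value. By Lemma 4.1 and (5.5), uniformly for $x\in K$ with $\|x\|>R_0b_n$,
$$\operatorname{Var}S'(D_n,k_{x,n})=|D_n|h_n\Big(\lambda\varrho^{(2)}(x)\int k^2+o(1)\Big).\tag{5.7}$$
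At the boundedly many points of $K'_n$ with $\|x\|\le R_0b_n$, the variance is $O(|D_n|h_n)$.

By (5.5), $Tu_n=o(|D_n|h_n)$. For $\epsilon>0$, Bernstein's inequality therefore bounds $\mathbb P(|S'(D_n,k_{x,n})|>(\sigma+\epsilon)u_n)$ by $2h_n^{1+c}$ at points of the first kind, and by $2h_n^c$ at the others. Since $|K_n'|=O(1/h_n)$, we obtain $\limsup G_n/u_n\le\sigma$ a.s.

*Step 3: lower bound.* We may assume $\sigma>0$. Let $0<\epsilon<1/3$. Since $K$ is the closure of its interior, it contains a closed ball $K_0$ of positive radius, disjoint from $-K_0$, on which $\lambda\varrho^{(2)}\int k^2\ge(1-\epsilon)\sigma^2$.

Select $l\asymp1/h_n$ points of $K'_n\cap K_0$ at mutual distances greater than $2R_0b_n$. By (5.7), the corresponding sums $S'$ have standard deviations at least $(1-\epsilon)\sigma(|D_n|h_n)^{1/2}$ for large $n$. By Lemma 4.1 and (5.5), their correlations tend to zero uniformly.

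We use the following case of [1, Proposition 2.1]. Take $\nu\ge4$ independent centred vectors in $\mathbb R^l$, $l\ge3$, whose coordinates have variance one and are bounded by $B_0$. Then their sum and the centred Gaussian vector with the same covariance assign to each rectangle probabilities that differ by at most $c(B_0^2\ln^7(l\nu)/\nu)^{1/6}$.

For the standardized cube sums, $\nu\asymp N/T$ and $B_0^2\le cT/h$. Hence $B_0^2/\nu\le cm^{-2\delta}$ by (5.5). We may thus replace the $l$ standardized sums by standard normal variables $\Gamma_i$ with correlations at most $\epsilon^2$.

By Slepian's inequality [12], increasing the correlations can only increase $\mathbb P(\max_i\Gamma_i\le u)$. Compare with $\epsilon g_0+(1-\epsilon^2)^{1/2}g_i$, where the $g_i$ are independent standard normal variables. For large $l$,
$$\mathbb P\Big(\max_i\Gamma_i\le(1-3\epsilon)\sqrt{2\ln l}\Big)\le\mathbb P\big(g_0<-\sqrt{2\ln l}\big)+\mathbb P\big(g_1\le(1-\epsilon)\sqrt{2\ln l}\big)^l\le l^{-1}+e^{-l^\epsilon}.$$
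Hence $\liminf G_n/u_n\ge(1-3\epsilon)(1-\epsilon)\sigma$ a.s. Let $\epsilon\to0$. ∎

### 5.3. Proof of Theorem 2.3

We use rare, widely spread clusters in which many pairs have almost the same lag.

*Step 1: construction.* For $m=2^j$ write $N=m^d$, $b=b_m$ and $h=h_m$. Let $\bar M$ be the value of $M_m$ at $\kappa=\kappa_0$. With a small constant $c_*>0$, put
$$t_j=c_*m\bar M^{-1/d},\quad T_j=t_j^d,\quad\pi_j=\frac1{j\bar M},\quad L_j=\frac{\min\{\bar M^{1/(2\gamma)},(\bar Mh)^{1/2}\}}{\ln j},\quad\Lambda_j=\lfloor T_jL_j\rfloor .$$
Since $\sum_j1/(j\ln^2j)<\infty$,
$$\sum_j\pi_j\big(1+L_j^{2\gamma}+L_j^2/h\big)<\infty .\tag{5.8}$$
We also have
$$\Lambda_j\to\infty,\qquad L_jh\to0,\qquad Nh\,r_m=o(\Lambda_j).\tag{5.9}$$
The first relation follows from $T_j\ge cj^{\kappa_0}$, $T_j\bar M\asymp N$ and $Nh\ge1$. The second follows from $L_j\le\bar M^{1/4}$ and $h\le\bar M^{-1/3}$. The third holds because $M_m=\bar M\ln^{\kappa_0-\kappa}m$, so that $r_m\le cj^{-(\kappa_0-\kappa)/2}(\ln j)^2L_j/(\bar Mh)$.

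Choose a ball $O$ on which $k\ge c_2>0$. Choose a compactly supported $C^\infty$ probability density $\phi$ that is positive on $K$. A cluster of type $j$, centred at the origin, consists of the $\Lambda_j$ couples
$$t_jV_i,\qquad t_jV_i+U+bZ_i\qquad(1\le i\le\Lambda_j).$$
Here $U$ and the $V_i$ have density $\phi$, the $Z_i$ are uniform on $O$, and all are independent.

Let $\Psi$ be the superposition, over $j\ge j_0$, of independent Poisson cluster processes with clusters of type $j$ and centre intensity $\pi_j/T_j$. We take $j_0$ so large that $t_j\ge1$, $\Lambda_j\ge1$ and $b\le1$. Each cluster then lies within distance $c_3t_j$ of its centre, where $c_3$ does not depend on $c_*$.

*Step 2: moments.* Given $U$, the number of points of a cluster in a unit cube is a sum of two binomial variables with means $O(L_j)$. Its moment of order $2\gamma$ is therefore $O(1+L_j^{2\gamma})$. Only centres in a set of volume $O(T_j)$ contribute. By (5.8), $\Psi([0,1]^d)$ is a compound Poisson variable with finite rate whose jumps have a finite moment of order $2\gamma$. It therefore has this moment too.

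*Step 3: product densities.* The product densities are sums of products of factorial cumulant densities. For a Poisson cluster process, the latter are obtained by integrating the factorial moment densities of a cluster over its centre, against the centre intensity; see [2, Section 6.3].

Select at most four labelled points of a cluster, coming from $l$ different couples. There are $O(\Lambda_j^l)$ such selections. Use as coordinates one point from each of the $l$ couples, together with the lags of the couples that are selected entirely. Given $U$ and the $Z_i$, the $l$ points have joint density $O(T_j^{-l})$. One lag has bounded density, and two lags have joint density $O(1/h)$.

Integration over the centre contributes a factor $O(T_j)\cdot\pi_j/T_j$. So type $j$ contributes $O(\pi_jL_j^l)$ if at most one couple is selected entirely, and $O(\pi_jL_j^2/h)$ if two are. By (5.8), $\varrho^{(2)}$, $\varrho^{(3)}$ and $\varrho^{(4)}$ exist and are bounded. In particular, $\Psi$ is simple.

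The difference of the two points of a couple has a density that is a convolution with $\phi(\pm\,\cdot)$. For points of different couples it is a convolution with $T_j^{-1}\phi(\cdot/t_j)$. Thus type $j$ contributes $O(\pi_j(L_j+L_j^2))$ to any fixed derivative of $\varrho^{(2)}$, uniformly on $\mathbb R^d$. This is summable.

*Step 4: mixing.* Let $\mu$ be the mean number of clusters that meet both $E_s$ and $E^c_{s+t}$. Deleting these clusters makes the two restrictions of $\Psi$ independent, and changes them with probability at most $\mu$. So their $\beta$-coefficient is at most $3\mu$.

A cluster of type $j$ can meet both sets only if $2c_3t_j\ge t$ and its centre is within $c_3t_j$ of the boundary of $E_s$. Such centres fill a volume of at most $ct_j(s+t_j)^{d-1}$. Therefore
$$\mu\le c\max\{1,s/t\}^{d-1}\sum_{j:\,2c_3t_j\ge t}\pi_j .$$
In Case (i), $\pi_j\asymp t_j^{-q}$ decays geometrically, so the sum is $O(t^{-q})$. In Case (ii), $t_j=c_*(j\ln2)^{1/\alpha}$ and $\pi_j=O(2^{-j/2})$, so the sum is $O(\exp\{-c_0t^\alpha\})$ if $c_*$ is small enough.

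*Step 5: large errors.* Put $\Sigma_j=Nh\,\hat\varrho_m$, and let $\Sigma_j^-$ be the same sum after all clusters of type $j$ are deleted. Let $A_j$ be the event that:

- exactly one centre of type $j$ lies in $[-m,2m]^d$;
- this centre lies in $[m/4,3m/4]^d$;
- its cluster has $U\in K$.

The events $A_j$ are independent, $A_j$ is independent of $\Sigma_j^-$, and $\mathbb P(A_j)\asymp N\pi_j/T_j\asymp1/j$. Since $t_j=o(m)$, clusters of type $j$ centred outside $[-m,2m]^d$ do not affect $\Sigma_j$ on $K$ for large $j$. In particular,
$$\mathbb P(\Sigma_j\not\equiv\Sigma_j^-\text{ on }K)=O(1/j).\tag{5.10}$$

On $A_j$, for large $j$, each of the $\Lambda_j$ couples contributes $k(Z_i)\ge c_2$ to $\Sigma_j(U)$. Hence
$$\Sigma_j(U)-\Sigma_j^-(U)\ge c_2\Lambda_j-\Theta_j\sup|k|,\tag{5.11}$$
where $\Theta_j$ counts the other ordered pairs that involve this cluster and have lag in $B(U,Rb)$.

Given $A_j$, pairs with one point in a cluster of another type have mean number $O(\Lambda_jh)$. Pairs from two different couples have mean number $O(\Lambda_j^2h/T_j)$. Reversed couples count only if $\|U\|\le cb$, and so have mean number $O(\Lambda_jh)$. By (5.9), $\mathbb E(\Theta_j\mid A_j)=o(\Lambda_j)$.

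Suppose now that $\Delta_n/r_n$ or $\Delta_n^\circ/r_n$ is almost surely bounded. Let $e_j$ be $Nh\lambda\varrho^{(2)}$ or $\mathbb E\Sigma_j$, respectively. By (5.9),
$$\sup_K|\Sigma_j-e_j|=o(\Lambda_j)\quad\text{a.s.}\tag{5.12}$$
By (5.10), $\sup_K|\Sigma_j^--e_j|/\Lambda_j\to0$ in probability. By independence, this also holds conditionally on $A_j$. In view of (5.11), the events
$$A_j'=A_j\cap\{\sup_K|\Sigma_j-e_j|\ge c_2\Lambda_j/4\}$$
therefore satisfy $\mathbb P(A_j\setminus A_j')=o(\mathbb P(A_j))$.

Put $P_i=\sum_{j\le i}\mathbb P(A_j)$, which tends to infinity. Chebyshev's inequality gives $P_i^{-1}\sum_{j\le i}1_{A_j}\to1$ in probability, while $P_i^{-1}\sum_{j\le i}1_{A_j\setminus A_j'}\to0$ in mean. So almost surely infinitely many $A_j'$ occur. This contradicts (5.12). ∎

### 5.4. Proofs of Corollaries 2.1 and 2.2

In Corollary 2.1 we have $a_n=b_n^p$ and
$$r_n/a_n\le M_n^{-1+1/(2\gamma)}(n^d/\ln n)^{(p+d)/(2p+d)}.\tag{5.13}$$
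Condition (2.1) holds in Cases (ii) and (iii), and in Case (i) under (2.3).

Case (iii) follows from Theorem 2.1(b) and (c). So does Case (ii) with $\gamma>\max\{2,1+d/(2p)\}$, by (5.13). In Case (ii) with $\alpha>d$, take $\kappa<1$ and $\chi=0$, which gives $r_n\le s_n=o(a_n)$.

In the standard range of Case (i), $\kappa_0<1/3$, so we may take $\kappa<1/2$. The right side of (5.13) then tends to zero under (2.3), including the case of equality. In this range $q/(d+q)>2\gamma/(3\gamma-2)$, so the left side of (2.3) exceeds $(2\gamma-1)/(3\gamma-2)>2/3$. The right side is at most $2/3$ if $p\ge d$.

If (2.3) fails, take $\kappa=0$. Both entries of $r_n$ then exceed $a_n$ by a power of $n$, while still $s_n=o(a_n)$ for $\chi>d/(2q)$. By Remark 2, $h_n\le M_n^{-1/3}$ for large $n$. Theorem 2.3 now supplies a process that violates (2.2).

In Corollary 2.2, if $\vartheta<q/(d+q)$, then (2.1) holds and $a_n+r_n+s_n\to0$. The bias tends to zero uniformly on $K$ by (5.4), so Theorem 2.1(a) gives $\Delta_n\to0$ a.s. If $\vartheta\ge q/(d+q)$, apply Theorem 2.3 with $\kappa=0$. Then $M_nh_n\le1$, so $r_n\ge1$ eventually, and $\Delta_n$ is unbounded with positive probability. ∎

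## 6. PROOF OF THE RESULT OF SECTION 3

Use the tests with $f(u)=k((\|u\|-r)/b)$, $C=\{u:\big|\|u\|-r\big|\le R_0b\}$ and $h=b$. Lemmas 4.1 and 4.3 and both propositions of Section 4 apply as stated. Only Lemma 4.2 used the shape of $C$.

Let $Y_z^*(b)$ now be the supremum of $Y_z(C)$ over $r\in[r',r'']$. In the proof of (4.4), replace the cubes of side $v$ by the shells $\{iv\le\|u\|<(i+1)v\}$, and replace $v^d$ by $v$. The couples of lags in $K_\varepsilon^2$ that lie in a common shell form a set of measure $O(v)$, and $C$ meets $O(b/v)$ shells. So (4.4) holds with $h=b$.

In place of (4.5), use $Y_z^*(b)\le\xi_z^2\in L^\gamma$. Lemma 4.3 then permits the choice
$$\ell_n=c\min\{(Mb_n)^{1/2}\ln\ln m,\ M^{1/\gamma}\}.$$
This is again at least a positive power of $m$, and $T\ell_n/(Nb_n)$ has the order of the minimum in Theorem 3.1.

Since $b_n\ge n^{-d}$, the analogue of (5.1) holds for an $n^{-2d-2}$-net of $[r',r'']$. Proposition 4.2 gives (5.3) for $\sup_r|\hat g_n(r)-\mathbb E\hat g_n(r)|$, with that minimum in place of $r_n$. The last term of (5.3) is $O(a_n+s_n+b_n^p)$, exactly as in the proof of Theorem 2.1(b). Finally, for large $n$,
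$$\mathbb E\hat g_n(r)=\lambda^2r^{1-d}\int k(y)\,(r+b_ny)^{d-1}g(r+b_ny)\,dy=\lambda^2g(r)+O(b_n^p)$$
uniformly on $[r',r'']$, by Taylor's formula. ∎
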